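\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amssymb, cite, bbm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}

\title{An Exchange Proof of the Hypergraph Coding Theorem for Function Computation Under Maximal Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a memoryless source and decoder side information over finite alphabets. Basu, Seo, and Varshney showed that the least rate needed to compute a function of the two within tolerance $\epsilon$, with a vanishing expected fraction of failures, is a conditional hypergraph entropy. They deduced this from the Wyner--Ziv--Yamamoto theorem. This work gives a short proof that starts from the definition of a code and invokes no coding theorem. Achievability is an exchange argument: a best code cannot be improved by overwriting it on a rectangle, and integrating this fact over level sets bounds its error probability. No random codebook, binning, or typicality is used. The converse reads a hyperedge off the decoder and applies Fano's inequality.
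\end{abstract}

\section{Introduction} \label{sec:intro}

A receiver often needs only an approximate value of a function of remote data, and often holds correlated data of its own. In the model of Basu, Seo, and Varshney \cite{BasuSV2022}, an encoder sees $X$, a decoder sees $Y$, and an output counts as correct when it is within distance $\epsilon$ of $f(X,Y)$. Their main theorem \cite[Thm.~3]{BasuSV2022} states that, for memoryless sources over finite alphabets, the optimal rate is
\begin{align*}
	R[\epsilon] = \min_{\substack{W-X-Y \\ X \in W \in \Gamma_m^{\epsilon,f}}} I(X;W|Y).
\end{align*}
Here $\Gamma_m^{\epsilon,f}$ consists of the maximal sets of source symbols that, for each value of the side information, can share one correct output.

The proof in \cite{BasuSV2022} has two layers. The Wyner--Ziv--Yamamoto theorem \cite{WynerZ1976, Yamamoto1982} expresses $R[\epsilon]$ through an unspecified auxiliary random variable, and a second argument converts that variable into a hyperedge. All of the coding is inside the first layer. In this work, we replace both layers by two elementary lemmas.
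\begin{itemize}
	\item For achievability, take a code with the least failure probability. Moving a set of source sequences to a lightly loaded message cannot improve it. The resulting inequality, integrated over the level sets of $p(w|x)$ and $p(w|y)$, is the required error bound.

	\item For the converse, the source symbols that a decoder serves correctly for every possible $y$ form a hyperedge. The true symbol rarely lies outside it, and Fano's inequality accounts for the exceptions.
\end{itemize}
The tools are the pigeonhole principle, the weak law of large numbers, and basic entropy inequalities. The multiterminal and Markov-source results of \cite{BasuSV2022} are not considered here.

\subsection{Related Literature}

The case $\epsilon=0$ is due to Orlitsky and Roche \cite{OrlitskyR2001}. Their reduction, which replaces an auxiliary symbol by the set of source symbols compatible with it, was extended to $\epsilon>0$ in \cite{BasuSV2020, BasuSV2022}. Yuan, Guo, Bai, and Han \cite{YuanGBH2022} treated general distortion measures and recovered the theorem as a special case. The proofs in \cite{BasuSV2020, BasuSV2022, YuanGBH2022} all take the Wyner--Ziv--Yamamoto theorem as given.

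The textbook achievability proof of that theorem combines a random codebook, binning, and typicality lemmas \cite[Ch.~11]{ElGamalK2011}. The shortest alternative we know is by Li and Anantharam \cite[Thm.~3]{LiA2021}. They build a random code from a Poisson process and analyze it with their Poisson matching lemma. Our bound \eqref{eq:oneshot} also follows from their slightly sharper one, so the contribution here is its proof, which needs neither the process nor the lemma. Arguing from an extremal code is in the spirit of Feinstein's maximal code lemma \cite{Feinstein1954}. Comparing one distribution with a scaled copy of another, level by level, is familiar from the sampling protocol of Braverman and Rao \cite{BravermanR2014}. We are not aware of an earlier use of the exchange in Lemma~\ref{lem:exchange}.

Our converse assembles known ideas. The chain \eqref{eq:chain} is the usual single-letterization going back to Wyner and Ziv \cite{WynerZ1976}. The view of a decoder as a list of outputs indexed by $y$ appears in \cite{YuanGBH2022}. Yuan, Guo, Huang, and Jin \cite{YuanGHJ2023} round an auxiliary variable and then apply Fano's inequality in a converse for local decoding. Rounding straight to a hyperedge lets us skip the rate-distortion function at positive distortion, and with it the usual steps on convexity, cardinality bounds, and continuity at zero distortion.

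\subsection{Organization}

Sec.~\ref{sec:setting} sets up the problem and the hypergraph. Sec.~\ref{sec:main} states and proves the theorem and then notes some consequences. Sec.~\ref{sec:conclusion} gives closing remarks.

\section{Formulation and Definition} \label{sec:setting}

\subsection{Problem Formulation}

Let $\mathcal{X}$ and $\mathcal{Y}$ be finite sets, and let $p(x,y)$ be a pmf with positive marginals. The joint pmf may have zeros. Let $\mathcal{Z}$ be any metric space, with distance written $\|z-z'\|$. Fix $f:\mathcal{X}\times\mathcal{Y}\to\mathcal{Z}$ and $\epsilon\ge 0$. The pairs $(X_t,Y_t)$, $1\le t\le n$, are i.i.d.\ with law $p$. Boldface denotes sequences of length $n$, and logarithms are to base $2$.

An $(n,2^{nR})$ code has an encoder that maps $\bX$ to a message $M\in\{1,\ldots,\lfloor 2^{nR}\rfloor\}$ and a decoder that maps $(M,\bY)$ to $(Z_1,\ldots,Z_n)\in\mathcal{Z}^n$. Its expected maximal distortion is
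\begin{align*}
	D=\frac1n\sum_{t=1}^n D_t, \qquad D_t=\PP\big[\|f(X_t,Y_t)-Z_t\|>\epsilon\big].
\end{align*}
A rate $R$ is \emph{achievable} if some sequence of such codes has $D\to0$ as $n\to\infty$. The infimum of the achievable rates is $R[\epsilon]$.

\subsection{Definitions}

\begin{defi} \label{def:edge}
A nonempty set $w\subseteq\mathcal{X}$ is a \emph{hyperedge} if for each $y\in\mathcal{Y}$ there is a center $c(w,y)\in\mathcal{Z}$ such that
\begin{align*}
	\|f(x,y)-c(w,y)\|\le\epsilon \quad \text{for all } x\in w \text{ with } p(x,y)>0.
\end{align*}
The set of hyperedges that are maximal under inclusion is denoted by $\Gamma=\Gamma_m^{\epsilon,f}$.
\end{defi}

This is the maximal hyperedge set of \cite[Defs.~3 and 4]{BasuSV2022}. There the condition is that the smallest enclosing circle of the function values has radius at most $\epsilon$, which says that some ball of radius $\epsilon$ contains them. Singletons are hyperedges, so every $x$ lies in a member of $\Gamma$.

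\begin{defi} \label{def:feasible}
A $\Gamma$-valued random variable $W$ is \emph{feasible} if $W-X-Y$ is a Markov chain and $p(w|x)=0$ whenever $x\notin w$. Put
\begin{align*}
	H_\epsilon=\min_{W \text{ feasible}} I(X;W|Y).
\end{align*}
\end{defi}

The minimum exists because the feasible channels $p(w|x)$ form a nonempty compact set, on which $I(X;W|Y)$ is continuous.

\section{Coding for Computing with Side Information} \label{sec:main}

\begin{thm}[{\cite[Thm.~3]{BasuSV2022}}] \label{thm:main}
For finite $\mathcal{X},\mathcal{Y}$ and every $p$, $f$, and $\epsilon\ge0$ as in Sec.~\ref{sec:setting},
\begin{align*}
	R[\epsilon]=H_\epsilon .
\end{align*}
\end{thm}

The two inequalities are proved in the next two subsections.

\subsection{Achievability}

Identify $\bw\in\Gamma^n$ with the product set $w_1\times\cdots\times w_n$. Consider codes with $L$ messages whose decoder names such a set:
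\begin{align*}
	\phi:\mathcal{X}^n\to\{1,\ldots,L\}, \qquad \psi:\{1,\ldots,L\}\times\mathcal{Y}^n\to\Gamma^n .
\end{align*}
The code \emph{fails} on the event $F=\{\bX\notin\psi(\phi(\bX),\bY)\}$. Having named $\bw$, the decoder outputs $Z_t=c(w_t,Y_t)$. Outside $F$ all $n$ outputs are within tolerance, so $D\le\PP[F]$.

There are finitely many such codes. Fix one that minimizes $\PP[F]$.

\begin{lem}[Exchange] \label{lem:exchange}
For all $\bw\in\Gamma^n$, $A\subseteq\bw$, and $B\subseteq\mathcal{Y}^n$,
\begin{align*}
	\PP[F,\ \bX\in A]\le\PP[\bX\in A,\ \bY\notin B]+\frac{\PP[\bY\in B]}{L}.
\end{align*}
\end{lem}

\begin{IEEEproof}
By the pigeonhole principle, some message $m$ has
\begin{align*}
	\PP[\phi(\bX)=m,\ \bY\in B]\le\PP[\bY\in B]/L .
\end{align*}
Modify the code so that every $\bx\in A$ is encoded as $m$, and $(m,\by)$ is decoded as $\bw$ for every $\by\in B$. When $\bX\in A$, the new code can fail only if $\bY\notin B$. When $\bX\notin A$, it gives the same output as the old code unless $\phi(\bX)=m$ and $\bY\in B$. The new code is no better than the old one, so
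\begin{align*}
	\PP[F]\le\PP[\bX\in A,\ \bY\notin B]+\PP[F,\ \bX\notin A]+\frac{\PP[\bY\in B]}{L}.
\end{align*}
Subtract $\PP[F,\ \bX\notin A]$ from both sides.
\end{IEEEproof}

\begin{IEEEproof}[Proof of $R[\epsilon{]}\le H_\epsilon$]
Let $W$ attain $H_\epsilon$, and let $(\bW,\bX,\bY)$ consist of $n$ independent copies of $(W,X,Y)$. Fix $\lambda>0$ and $\bw\in\Gamma^n$, and write
\begin{align*}
	a=p(\bw|\bX), \qquad b=\lambda\, p(\bw|\bY).
\end{align*}
For $u>0$, apply Lemma~\ref{lem:exchange} to the level sets
\begin{align*}
	A=\{\bx: p(\bw|\bx)>u\}, \qquad B=\{\by:\lambda\, p(\bw|\by)>u\}.
\end{align*}
Feasibility of $W$ ensures $A\subseteq\bw$, and the lemma reads
\begin{align*}
	\PP[F,\ a>u]\le\PP[a>u\ge b]+\PP[b>u]/L .
\end{align*}
Integrating over $u\in(0,\infty)$ gives
\begin{align*}
	\EE[a\mathbbm{1}_F]\le\EE[(a-b)^+]+\frac{\EE[b]}{L}\le\EE[a\mathbbm{1}_{\{a>b\}}]+\frac{\EE[b]}{L}.
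\end{align*}
Now sum over $\bw$. The values of $a$ sum to $1$ and those of $b$ sum to $\lambda$. Also $a=\PP[\bW=\bw|\bX,\bY]$ by the Markov chain. Hence
\begin{align}
	\PP[F]\le\PP\left[\frac{p(\bW|\bX)}{p(\bW|\bY)}>\lambda\right]+\frac{\lambda}{L}. \label{eq:oneshot}
\end{align}
The logarithm of the ratio in \eqref{eq:oneshot} is a sum of $n$ i.i.d.\ terms with mean $H(W|Y)-H(W|X)=I(X;W|Y)=H_\epsilon$. Given $R>H_\epsilon$, take $L=\lfloor2^{nR}\rfloor$ and $\lambda=2^{n(R+H_\epsilon)/2}$. The first term of \eqref{eq:oneshot} tends to zero by the weak law of large numbers, and $\lambda/L\to0$. So $R$ is achievable.
\end{IEEEproof}

\subsection{Converse}

Let $\beta$ be the least positive value of $p(y|x)$. With $h$ the binary entropy function, put $\eta(\delta)=h(\delta)+\delta\log|\Gamma|$. This function is continuous and concave on $[0,1]$, and $\eta(0)=0$.

\begin{lem}[Rounding] \label{lem:round}
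Let $V$ be discrete with $V-X-Y$, and let $g(v,y)$ be any $\mathcal{Z}$-valued function. Then
\begin{align*}
	H_\epsilon\le I(X;V|Y)+\eta(\delta)
\end{align*}
for some $\delta\in[0,1]$ with $\beta\delta\le\PP[\|f(X,Y)-g(V,Y)\|>\epsilon]$.
\end{lem}

\begin{IEEEproof}
Let $S(v)$ be the set of all $x$ such that
\begin{align*}
	\|f(x,y)-g(v,y)\|\le\epsilon \quad \text{for all } y \text{ with } p(x,y)>0 .
\end{align*}
It is empty or a hyperedge with centers $g(v,y)$, so it is contained in some $\hat w(v)\in\Gamma$. Put $\delta=\PP[X\notin\hat w(V)]$. If $x\notin\hat w(v)$, then $g$ errs at some $y$ with $p(y|x)\ge\beta$. Given $(V,X)=(v,x)$, that $y$ occurs with probability $p(y|x)$. Hence $g$ errs with probability at least $\beta\delta$.

Let $W=\hat w(V)$ when $X\in\hat w(V)$. Otherwise let $W$ be the first member of $\Gamma$, in a fixed order, that contains $X$. Then $X\in W$ and $W$ is a function of $(V,X)$, so $W$ is feasible. Since $\PP[W\ne\hat w(V)]=\delta$, Fano's inequality gives $H(W|V)\le\eta(\delta)$. Therefore
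\begin{align*}
	H_\epsilon\le I(X;W|Y)&\le I(X;V|Y)+H(W|V) \\
	&\le I(X;V|Y)+\eta(\delta),
\end{align*}
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of $R[\epsilon{]}\ge H_\epsilon$]
Take any $(n,2^{nR})$ code and put $V_t=(M,(Y_s)_{s\ne t})$. The output $Z_t$ is a function of $(V_t,Y_t)$. The chain $V_t-X_t-Y_t$ holds because $V_t$ is a function of $X_t$ and the other source pairs, which are independent of $(X_t,Y_t)$. Subadditivity of entropy gives
\begin{align}
	nR&\ge I(\bX;M|\bY)=nH(X|Y)-H(\bX|M,\bY) \nonumber\\
	&\ge\sum_{t=1}^n\big[H(X_t|Y_t)-H(X_t|V_t,Y_t)\big] \nonumber\\
	&=\sum_{t=1}^n I(X_t;V_t|Y_t). \label{eq:chain}
\end{align}
By Lemma~\ref{lem:round}, the $t$th term is at least $H_\epsilon-\eta(\delta_t)$ for some $\delta_t\le D_t/\beta$. By concavity, $R\ge H_\epsilon-\eta(\bar\delta)$, where the average $\bar\delta$ of the $\delta_t$ is at most $D/\beta$. Letting $D\to0$ shows that every achievable $R$ is at least $H_\epsilon$.
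\end{IEEEproof}

This completes the proof of Thm.~\ref{thm:main}.

\subsection{Consequences}

Constant $Y$ gives the point-to-point formula of \cite[Thm.~1]{BasuSV2022}, and $\epsilon=0$ gives the formula of \cite{OrlitskyR2001}. Since \eqref{eq:oneshot} controls the whole block, the rate is unchanged if all $n$ outputs must be correct with probability tending to one. The identity on which the proof in \cite{BasuSV2022} rests is also a by-product.

\begin{cor}
In the setting of Thm.~\ref{thm:main}, $H_\epsilon$ is the minimum of $I(X;V|Y)$ over discrete $V$ and functions $g$ such that $V-X-Y$ and $\|f(X,Y)-g(V,Y)\|\le\epsilon$ almost surely.
\end{cor}

\begin{IEEEproof}
For such $(V,g)$, Lemma~\ref{lem:round} holds with $\delta=0$. Equality is attained by an optimal $W$ with $g=c$.
\end{IEEEproof}

Finiteness of the side information alphabet is only a convenience.

\begin{cor}
Thm.~\ref{thm:main} remains true for finite $\mathcal{X}$ and countable $\mathcal{Y}$.
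\end{cor}

\begin{IEEEproof}
The minimum $H_\epsilon$ exists because $\sum_y p(y)I(X;W|Y=y)$ converges uniformly in the channel. A best code exists because there are finitely many encoders, and each has a best decoder, chosen separately for each $(m,\by)$. The i.i.d.\ terms in the achievability proof are integrable because $\Gamma$ is finite.

For the converse, each nonempty subset of $\mathcal{X}$ that is not a hyperedge violates Def.~\ref{def:edge} at some $y$. Let $\mathcal{Y}_0$ be a nonempty finite set containing one such $y$ for each of these subsets. Define $\beta$ and $S(v)$ using only $y\in\mathcal{Y}_0$. Then $\beta>0$ and $S(v)$ is still empty or a hyperedge, so the rest of the proof is unchanged.
\end{IEEEproof}

\section{Conclusion} \label{sec:conclusion}

The hypergraph formula for function computation with decoder side information follows from two direct observations about codes. A best code gains nothing from being overwritten on a rectangle, and any decoder determines a hyperedge at each coordinate. Like random coding, the exchange argument shows that good codes exist without giving an efficient construction. We leave open whether a similar exchange works when there are several encoders, as in the distributed problem of \cite{BasuSV2022}.

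\end{document}
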